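# The Best Multiplier for Boundary Control of 1-D Parabolic PDEs: Sharp Exponents for Weighted Overshoot and Series Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar one-dimensional parabolic equation with polynomial coefficients, a Dirichlet condition at one end and actuation at the other. Gahlawat and Peet design controllers from Lyapunov operators of the form multiplier plus integral operator, which they invert by a Neumann series. We ask how well this series can converge when the multiplier and kernels are polynomials of unrestricted degree. Let $\Lambda$ be the reaction parameter plus the decay rate, and let $\ell$ be the diffusion length. For large $\Lambda$, and up to factors polynomial in $\Lambda$, we prove three sharp estimates. The least overshoot, over all controls and all $L_p$ norms with a positive continuous weight, is $e^{\gamma\ell\sqrt\Lambda}$. Under the exact state-feedback inequality, the best ratio of the series falls short of one by $e^{-2\gamma\ell\sqrt\Lambda}$. Under the relaxed operator inequality which underlies their sum-of-squares test, the best ratio is $e^{2\gamma\ell\sqrt\Lambda}$, so the series diverges for every solution. The universal constant $\gamma$ is the mean drift of an explicit Markov chain, and $0.277<\gamma<0.281$.

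## I. Introduction

The simplest Lyapunov functional for a Partial Differential Equation (PDE) is a weighted energy. Weights give useful estimates for parabolic equations [9], and for $2\times2$ hyperbolic systems the limits of such functionals are known precisely [1]. When a weighted energy does not suffice, one adds integral terms. It is then natural to ask how close to a weighted energy the functional can be kept.

This question has a concrete form in the work of Gahlawat and Peet [5]. Their Lyapunov operator is $\mathcal P=\mathcal T+\mathcal S$, where $\mathcal T$ is a multiplier and $\mathcal S$ has a semi-separable kernel. The controller involves $\mathcal P^{-1}$, which they expand in powers of $\mathcal T^{-1}\mathcal S$. They prove convergence for small kernels and report that, in practice, positivity of $\mathcal P$ was enough. Positivity is not enough in general, as the identity plus a large rank-one term shows. However, a synthesis problem has many solutions, and the multiplier is itself a decision variable. Can we always select a solution for which the series converges, and if so, how fast?

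Several lines of work are related. The later paper [6] replaces the series by an inversion formula for semi-separable operators, which avoids the question. Karafyllis [8] constructs functionals which are almost diagonal in the eigenfunction basis, rather than in space. Our problem is also tied to peaking [15]. For instance, upper bounds of the form $e^{C\sqrt\delta}$ on the overshoot at decay rate $\delta$ were obtained by Coron and Nguyen [2] for boundary control and by Xiang [16] for distributed control. Recent quantitative designs appear in [17], [18], and optimal prefactors under constant state feedback are studied in [14]. In these works the norm is fixed. Here it is free, and it may depend exponentially on the parameters. An estimate in a fixed norm therefore cannot tell us whether peaking survives a good choice of weight. To our knowledge, this optimization has not been considered before.

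Specifically, we show that peaking survives every weight, and we find the smallest exponent which a weight can achieve (Theorem 3). The same constant gives the best convergence rate of the series under the exact synthesis inequality (Theorem 3), and its slowest divergence rate under the relaxed inequality of [5] (Theorem 4). Consequently, the hypotheses of the synthesis theorems in [5] fail at every polynomial degree once the reaction parameter plus the decay rate is large.

We borrow several tools. The Poisson inequality is a classical source of lower bounds in feedback design [4] and controllability [11]. Building a Lyapunov function from a spectral inequality follows [16]. The Legendre transform enters as it does in weighted Paley–Wiener theory [12]. We also use contraction on average [3] and moving planes [7]. The new step is to iterate the Poisson inequality. This produces a Markov chain which eliminates the unknown weight from the lower bound and supplies the weight for the upper bound.

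Our results are asymptotic. The upper bounds concern state feedback and polynomial solutions of operator inequalities. We do not bound their degree or claim that they lie in the sum-of-squares cones of [5].

## II. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$. We set $\mathcal H=\{y\in H^1(0,1):y(0)=0\}$ and $H_0^1=\{y\in\mathcal H:y(1)=0\}$. A *weight* is a positive function $m\in C[0,1]$, and $\|w\|_{m,p}=\|mw\|_{L_p}$ for $1\le p\le\infty$. A function is identified with its multiplication operator.

For $\sigma\in\mathbb C$, let
$$\eta(\sigma)=|\operatorname{Re}\sqrt\sigma|=\sqrt{(|\sigma|+\operatorname{Re}\sigma)/2}.$$
Then $|\eta(\sigma)-\eta(\sigma')|\le|\sigma-\sigma'|^{1/2}$. The symbols $X,X_1,X_2,\dots$ denote independent standard Cauchy variables.

Constants $C$, constants in $O(\cdot)$, and the meaning of "large" depend only on the data $a,b,c,\alpha$ below. Constants $C'$ may depend on other fixed parameters.

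## III. Background

We consider the system
$$w_t=(\mathcal A+\lambda)w,\qquad w(0,t)=0,\qquad w_x(1,t)=u(t),\tag{1}$$
where $\mathcal A=a\partial_x^2+b\partial_x+c$ has real polynomial coefficients, $a\ge\alpha>0$ on $[0,1]$, and $\lambda\in\mathbb R$. The formal adjoint of $\mathcal A$ is $\mathcal A^\dagger$. Given a decay rate $\delta>0$, we define
$$\Lambda=\lambda+\delta,\qquad z(x)=\int_0^xa^{-1/2},\qquad \ell=z(1).$$
Functions of $z$ will also be regarded as functions of $x$.

### A. Solutions of the Spatial Equation

The Liouville transformation gives smooth real functions $\psi>0$ and $q$ with $\mathcal A(\psi f)=\psi(f_{zz}+qf)$. Let $\varphi_\sigma$ solve $\varphi_{zz}+q\varphi=\sigma\varphi$ with $\varphi(0)=0$ and $\varphi_z(0)=1$. Then $\phi_\sigma=\psi\varphi_\sigma$ is entire in $\sigma$ and spans the solutions of $\mathcal A\phi=\sigma\phi$, $\phi(0)=0$.

Put $\operatorname{sh}_\mu(z)=\sinh(\mu z)/\mu$, with $\operatorname{sh}_0(z)=z$. By the transformation operator theorem [13, Ch. 1], there is a real $C^1$ kernel $\Theta$ on $0\le\zeta\le z\le\ell$, independent of $\mu$, such that $\Theta(z,0)=0$ and
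$$\varphi_{\mu^2}(z)=\operatorname{sh}_\mu(z)+\int_0^z\Theta(z,\zeta)\operatorname{sh}_\mu(\zeta)\,d\zeta.\tag{2}$$
For $\sigma=\mu^2$ and $\eta=\eta(\sigma)$, we have $|\operatorname{sh}_\mu|\le\operatorname{sh}_\eta$, and $\operatorname{sh}_\eta$ increases with $z$. Hence
$$|\phi_\sigma|\le C\operatorname{sh}_\eta\le Ce^{\eta z},\qquad|\phi_\sigma'|\le Ce^{\eta z},\qquad|\phi_\sigma''|\le C(1+|\sigma|)e^{\eta z}.\tag{3}$$
The following pointwise lower bounds are proved in the Appendix.

**Lemma 1.** *There is a constant $C_1\ge2$ such that, for $\sigma=\mu^2$ and $\eta=\eta(\sigma)$:*

*(a) If $\min(1,\eta)|\mu|\ge C_1$, then $|\phi_\sigma|\ge C^{-1}\eta|\mu|^{-1}\operatorname{sh}_\eta$.*

*(b) If $\sigma=-k^2+i\omega$ with $k\ge C_1$ and $\omega\in\mathbb R$, then $|\phi_\sigma|\ge C^{-1}\min(1,|\omega|)|\sigma|^{-3/2}\operatorname{sh}_\eta$.*

### B. The Poisson Inequality

Suppose $f$ is subharmonic for $\operatorname{Re}\sigma>-k^2$, upper semicontinuous on the closed half-plane, and bounded above by $C'(1+|\sigma|^{1/2})$. By the Phragmén–Lindelöf principle (see [10, Ch. III]), $f$ lies below its Poisson integral:
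$$f(\sigma)\le\mathbb E\,f\big(-k^2+i\operatorname{Im}\sigma+i(k^2+\operatorname{Re}\sigma)X\big).\tag{4}$$
Equality holds if both $f$ and $-f$ satisfy these hypotheses.

## IV. A Framework for Comparing Lyapunov Operators

Following [5], let $\mathcal P=\mathcal T+\mathcal S$, where $\mathcal Ty=My$ and
$$(\mathcal Sy)(x)=\int_0^xK_1(x,\xi)y(\xi)\,d\xi+\int_x^1K_2(x,\xi)y(\xi)\,d\xi.$$
We call $\mathcal P$ *admissible* if:

- $M\in C^2[0,1]$ and $K_1\in C^2([0,1]^2)$ are real;
- $K_2(x,\xi)=K_1(\xi,x)$ and $K_2(0,\cdot)=0$;
- $\mathcal P\ge\epsilon I$ for some $\epsilon>0$.

Since $\mathcal S$ is compact, we then have $M\ge\epsilon$. Since $\mathcal S$ maps $L_2$ boundedly into $\mathcal H$, the operator $\mathcal P$ is an automorphism of $\mathcal H$. We call $\mathcal P$ *polynomial* if $M$ and $K_1$ are polynomials.

The approximate inverse of [5] and its error are
$$\mathcal P_N^{-1}=\sum_{j=0}^N(-\mathcal T^{-1}\mathcal S)^j\mathcal T^{-1},\qquad I-\mathcal P_N^{-1}\mathcal P=(-\mathcal T^{-1}\mathcal S)^{N+1}.$$
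Let $\rho=\rho(\mathcal P)=\|\mathcal T^{-1/2}\mathcal S\mathcal T^{-1/2}\|$, which is the spectral radius of $\mathcal T^{-1}\mathcal S$. The error has norm exactly $\rho^{N+1}$ on $L_2(M\,dx)$. Thus the series converges in norm if and only if $\rho<1$. Moreover,
$$(1-\rho)\mathcal T\le\mathcal P\le(1+\rho)\mathcal T.\tag{5}$$

For $w,y\in\mathcal H$, define
$$\mathfrak a(w,y)=\int_0^1\big(-w'(a\bar y)'+bw'\bar y+cw\bar y\big),\qquad\mathfrak a_\Lambda(w,y)=\mathfrak a(w,y)+\Lambda\langle w,y\rangle.$$
For real $y\in H_0^1$, let
$$D_{\mathcal P}(y)=\mathfrak a_\Lambda(\mathcal Py,y)+\int_0^1aM(y')^2.$$
Integration by parts gives
$$D_{\mathcal P}(y)=\frac12\int_0^1N_0y^2+\int_0^1\!\!\int_0^xy(x)N_1(x,\xi)y(\xi)\,d\xi\,dx,\tag{6}$$
where
$$N_0=aM''+bM'+(a''-b'+2c+2\Lambda)M+2a\,\partial_x(K_1-K_2)|_{\xi=x},$$
$$N_1=(\mathcal A_x+\mathcal A_\xi+2\Lambda)K_1.$$

**Definition 1.** An admissible $\mathcal P$ is an *exact certificate* if there is a functional $\mathcal Zy=R_1y(1)+\int_0^1R_2y$, with $R_1\in\mathbb R$ and $R_2$ polynomial, such that
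$$\mathfrak a_\Lambda(\mathcal Py,y)+a(1)y(1)\mathcal Zy\le0\qquad\text{for all real }y\in\mathcal H.\tag{7}$$
It is a *Wirtinger certificate* if, for some $\epsilon>0$ with $\mathcal P\ge\epsilon I$,
$$D_{\mathcal P}(y)\le\tfrac{\pi^2}{4}\alpha\epsilon\|y\|^2\qquad\text{for all real }y\in H_0^1.\tag{8}$$

Inequality (7) is the weak form of the synthesis inequality with decay rate $\delta$. Inequality (8) is what remains when the gradient term is estimated by Wirtinger's inequality. Indeed, in the notation of [5], with $c+\lambda$ in place of $c$,
$$N_0=T_{0_{2,2}}+2\delta M+\tfrac{\pi^2}{2}\alpha\epsilon,\qquad N_1=T_1+2\delta K_1.$$
Hence the sum-of-squares conditions of [5, Thm. 6] imply (8).

**Definition 2.** A *trajectory* is a function $w\in C([0,\infty);L_2)$ such that
$$\tfrac d{dt}\langle w,y\rangle=\langle w,(\mathcal A^\dagger+\lambda)y\rangle$$
for every smooth $y$ which vanishes at $0$ and in a neighborhood of $1$. The *overshoot* $\Gamma(m,p)$ is the infimum of all $\Gamma$ such that every smooth $w_0$ with $w_0(0)=0$ is the initial value of a trajectory satisfying
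$$\|w(t)\|_{m,p}\le\Gamma e^{-\delta t}\|w_0\|_{m,p},\qquad t\ge0.$$

Nothing is imposed at $x=1$. The definition therefore includes open-loop, nonlinear, time-varying and dynamic control. We study three quantities.

1. $\Gamma_*$, the infimum of $\Gamma(m,p)$ over all weights $m$ and all $1\le p\le\infty$.
2. $\rho_E$, the infimum of $\rho(\mathcal P)$ over polynomial exact certificates.
3. $\rho_W$, the infimum of $\rho(\mathcal P)$ over polynomial Wirtinger certificates.

**Lemma 2.** *If $\mathcal P$ is an exact certificate with $\rho<1$, then $\Gamma(M^{-1/2},2)^2\le2/(1-\rho)$. This bound is achieved by the feedback $u=\mathcal Z\mathcal P^{-1}w$.*

*Proof.* Since $\mathcal P^{-1}w=M^{-1}(w-\mathcal S\mathcal P^{-1}w)$, the input is a multiple of $w(1)$ plus a bounded functional on $L_2$. The closed loop is thus defined by a bounded form on $\mathcal H$ satisfying Gårding's inequality, and it generates an analytic semigroup on $L_2$.

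Let $V=\langle w,\mathcal P^{-1}w\rangle$. Testing the equation with $y=\mathcal P^{-1}w$ and using (7) gives $\dot V\le-2\delta V$. By (5),
$$(1+\rho)^{-1}\|M^{-1/2}w\|^2\le V\le(1-\rho)^{-1}\|M^{-1/2}w\|^2,$$
which proves the claim. ∎

## V. The Exponent

**Definition 3.** Define a Markov chain by
$$\theta_0=0,\qquad\theta_{j+1}=\eta\big(-1+i(1+\theta_j^2)X_{j+1}\big).$$
Its transition operator is $(\mathcal G\Phi)(\theta)=\mathbb E\,\Phi\big(\eta(-1+i(1+\theta^2)X)\big)$. We set
$$\gamma=\lim_{n\to\infty}\frac{\mathbb E\,\theta_n}{n}.$$

Thus $\mathcal G\Phi(\theta)$ is the value at $\sigma=\theta^2$ of the Poisson integral of $\Phi\circ\eta$ in the half-plane $\operatorname{Re}\sigma>-1$.

Let $\Phi_0(\theta)=\sqrt{1+\theta^2}$ and $\Phi_n=\mathcal G^n\Phi_0$ for $\theta\in\mathbb R$. On the line $\operatorname{Re}\sigma=-1$ we have
$$\sqrt{\sigma+2}=\Phi_0(\eta(\sigma))\pm i\eta(\sigma).\tag{9}$$
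Equality in (4) gives $\Phi_1(\theta)=\sqrt{2+\theta^2}$. Put $\Delta=\Phi_1-\Phi_0\in(0,\sqrt2-1]$ and $\gamma_n=\mathcal G^n\Delta(0)$. Then
$$\Phi_n=\Phi_0+\sum_{j<n}\mathcal G^j\Delta,\qquad|\theta|\le\Phi_n(\theta)\le|\theta|+n+1.\tag{10}$$

**Lemma 3.** *The limit $\gamma$ exists and $0.277<\gamma<0.281$. Moreover,*
$$\mathcal G^n\Delta\le\gamma_n,\qquad0\le\gamma_n-\gamma\le C(0.92)^n,\qquad\sup_j\mathbb E\log(1+\theta_j^2)<\infty.$$

*Proof.* In the variable $s=1+\theta^2$, one step of the chain is the map
$$s\mapsto\tfrac12\big(1+\sqrt{1+s^2X^2}\big).$$
This map is nondecreasing, is $|X|/2$-Lipschitz, and is at most $1+s|X|/2$. Since $\Delta$ decreases with $s$, so does $\mathcal G^n\Delta$. Hence $\mathcal G^n\Delta\le\gamma_n$ and $\gamma_{n+1}\le\gamma_n$.

Next,
$$\mathbb E(|X|/2)^{1/4}=2^{-1/4}/\cos(\pi/8)<0.92.$$
It follows that $\mathbb Es_{j+1}^{1/4}\le1+0.92\,\mathbb Es_j^{1/4}$. Thus $\mathbb Es_j^{1/4}\le13$, which bounds the logarithmic moments.

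As a function of $s$, $\Delta$ is $1$-Lipschitz with values in $[0,1]$, so $|\Delta(s)-\Delta(s')|\le|s-s'|^{1/4}$. Drive two copies of the chain, started at $1$ and at $s_1$, with the same new Cauchy variables. This gives
$$\gamma_n-\gamma_{n+1}\le(0.92)^n\,\mathbb E(s_1-1)^{1/4}.$$
Hence $\gamma_n$ converges geometrically. By (10), $\mathbb E\Phi_0(\theta_n)=1+\sum_{j<n}\gamma_j$, so $\mathbb E\theta_n/n$ has the same limit. The numerical bounds are proved in the Appendix. ∎

The chain only samples Poisson integrals on the real axis. The next lemma shows that other points are no worse.

**Lemma 4.** *Each $\Phi_n$ is even, convex and $1$-Lipschitz. The Poisson integral $H_n$ of $\Phi_n\circ\eta$ in $\operatorname{Re}\sigma>-1$ satisfies*
$$H_n(\sigma)\le\Phi_n(\eta(\sigma))+\gamma_n.$$

*Proof.* The function $\Phi_0$ is even and convex. Suppose that $\Phi_n$ is too. Then $\Phi_n(\operatorname{Re}\mu)$ is an even subharmonic function of $\mu$, so $\Phi_n\circ\eta$ is subharmonic. By (4), $\Phi_n\circ\eta\le H_n$.

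Define $U(\theta,\omega)=H_n((\theta+i\omega)^2)$ on the set $\omega^2\le1+\theta^2$. This function is continuous, harmonic in the interior, even in each variable, and of at most linear growth. It satisfies $U\ge\Phi_n(\theta)$, with equality on the boundary.

Fix $\omega_0>0$. On the open set $\omega_0<\omega<\sqrt{1+\theta^2}$, consider the harmonic function
$$U(\theta,\omega)-U(\theta,2\omega_0-\omega).$$
It is well defined because $|2\omega_0-\omega|<\omega$. It vanishes for $\omega=\omega_0$ and is nonpositive on the hyperbola. Squaring maps this set conformally into the half-plane $\operatorname{Re}\sigma>-1$. There the positive part of the difference, extended by zero, is subharmonic and has zero boundary values. By (4), it vanishes.

Taking $\omega_0=\omega/2$, we obtain
$$U(\theta,\omega)\le U(\theta,0)=\Phi_{n+1}(\theta)\le\Phi_n(\theta)+\gamma_n,$$
which is the asserted bound. Since $\omega=0$ is a maximum point,
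$$\Phi_{n+1}''(\theta)=-U_{\omega\omega}(\theta,0)\ge0.$$
This completes the induction. Convexity and (10) give the Lipschitz bound. ∎

## VI. Overshoot Analysis

Roughly speaking, when the initial state is $\phi_{\nu^2}$, the control enters the Laplace transform of the solution through one scalar holomorphic function. The Poisson inequality for this function corresponds to one step of the chain.

**Lemma 5.** *Fix $m$, $p$, $k\ge C_1$ and $\Gamma\ge1$. Suppose that for each $\nu\ge0$ there is a holomorphic map $\sigma\mapsto W_\sigma\in L_1(0,1)$ on $\operatorname{Re}\sigma>-k^2-1$ such that*
$$(\sigma-\mathcal A)W_\sigma=\phi_{\nu^2},\qquad W_\sigma(0)=0,\tag{11}$$
*and $\|W_\sigma\|_{m,p}\le\Gamma\|\operatorname{sh}_\nu\|_{m,p}$ for $\operatorname{Re}\sigma\ge-k^2$. Then*
$$\log\Gamma\ge\gamma\ell k-C\log k.$$

*Proof.* The function $\phi_{\nu^2}-(\sigma-\nu^2)W_\sigma$ vanishes at $0$ and is annihilated by $\sigma-\mathcal A$. Hence it equals $Q(\sigma)\phi_\sigma$ for a scalar $Q(\sigma)$, and $Q(\nu^2)=1$. Since $\phi_\sigma$ is holomorphic and is never the zero function, $Q$ is holomorphic. By (3), for $\operatorname{Re}\sigma\ge-k^2$,
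$$|Q(\sigma)|\,\|\phi_\sigma\|_{m,p}\le C\Gamma(1+|\sigma-\nu^2|)\|\operatorname{sh}_\nu\|_{m,p}.$$
In this half-plane, $\eta(\sigma)\to\infty$ as $|\sigma|\to\infty$. Lemma 1(a) and the bound $\operatorname{sh}_\eta\ge\operatorname{sh}_0$ show that $Q$ grows at most polynomially. Thus (4) applies to $\log|Q|$.

Write $\nu=k\theta$ and $F(\theta)=\log\|\operatorname{sh}_{k\theta}\|_{m,p}$. The function $F$ is bounded below and grows at most linearly. For $\sigma=-k^2+i\omega$, Lemma 1(b) gives
$$\begin{aligned}\log|Q(\sigma)|\le{}&\log\Gamma+F(\theta)-F(\eta(\sigma)/k)+C\\&+\log(1+|\sigma-\nu^2|)+\tfrac32\log|\sigma|+\log^+(1/|\omega|).\end{aligned}$$
We apply (4) at the point $\nu^2$, so that $\omega=k^2(1+\theta^2)X$. Since $\log|X|$ is integrable,
$$\mathcal GF(\theta)-F(\theta)\le\log\Gamma+C\log k+C\log(1+\theta^2).\tag{12}$$
Now set $\theta=\theta_j$, take expectations, and sum over $j<n$. By Lemma 3,
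$$\mathbb EF(\theta_n)-F(0)\le n(\log\Gamma+C\log k).$$

Fix $0<\ell'<\ell$. Restricting the norm to a small neighborhood of $x=1$ shows that $F(\theta)\ge\ell'k\theta-C'$. The constant $C'$ depends on the weight, but not on $n$. Divide by $n$, let $n\to\infty$, and then let $\ell'\to\ell$. ∎

**Theorem 1.** *For large $\Lambda$, every weight $m$ and every $1\le p\le\infty$ satisfy*
$$\log\Gamma(m,p)\ge\gamma\ell\sqrt\Lambda-C\log\Lambda.$$

*Proof.* Let $\Gamma>\Gamma(m,p)$, and let $w$ be a corresponding trajectory with $w_0=\phi_{\nu^2}$. The transform
$$W_\sigma=\int_0^\infty e^{-(\sigma+\lambda)t}w(t)\,dt$$
is holomorphic with values in $L_1$ for $\operatorname{Re}\sigma>-\Lambda$. It solves the differential equation in (11) as a distribution, and hence classically on $[0,1]$. Test functions with $y'(0)\ne0$ give $W_\sigma(0)=0$.

Put $k^2=\Lambda-1$. For $\operatorname{Re}\sigma\ge-k^2$, Minkowski's inequality and (3) give
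$$\|W_\sigma\|_{m,p}\le\Gamma\|\phi_{\nu^2}\|_{m,p}\le C\Gamma\|\operatorname{sh}_\nu\|_{m,p}.$$
Lemma 5 now applies. ∎

## VII. State-Feedback Controller Synthesis

In this section we construct certificates which attain the exponent $\gamma$. We assume that $\Lambda$ is large and set
$$k^2=\Lambda+2,\qquad n=\lceil k\rceil,\qquad h=k^{-4}.$$

### A. The Multiplier

Let $g(\eta)=(\ell k+1)\Phi_n(\eta/k)$. By Section V, $g$ is even and $C$-Lipschitz, and
$$g(\eta)\ge(\ell+1/k)|\eta|,\qquad g(0)\le Ck^2,\qquad(\ell k+1)\gamma_n\le\gamma\ell k+C.$$
For $|z|\le\ell$, define the Legendre transform
$$g^*(z)=\max_{\eta\in\mathbb R}\big(z\eta-g(\eta)\big).$$
A maximizer $\eta_z$ satisfies $|\eta_z|\le kg(0)\le Ck^3$. Thus $g^*$ is $Ck^3$-Lipschitz. It is even and convex, and hence nondecreasing on $[0,\ell]$.

Extend $g^*$ by the constant $g^*(\ell)$ for $|z|>\ell$. Mollifying at scale $k^{-3}$ and exponentiating gives a smooth function $r(x)>0$ with
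$$C^{-1}e^{g^*}\le r\le Ce^{g^*},\qquad|r'|\le Ck^3r,\qquad|r''|\le Ck^6r.\tag{13}$$
Our multipliers will be constant multiples of $r^2$.

### B. The Kernel

On the half-plane $\operatorname{Re}\sigma\le-\Lambda-1$, let $\Pi$ be the measure with density $e^{-2g(\eta(\sigma))}|\sigma|^{-4}$ with respect to area. Let $\mathcal R$ be the integral operator with kernel
$$\int\operatorname{Re}\big(\phi_\sigma(x)\overline{\phi_\sigma(\xi)}\big)\,d\Pi(\sigma).$$
This kernel is symmetric and vanishes at $x=0$. It is $C^2$ by (3), because $g(\eta)\ge\ell|\eta|$.

For real $y$, put $\hat y(\sigma)=\int_0^1y\phi_\sigma$ and
$$B(y)^2=\langle\mathcal Ry,y\rangle=\int|\hat y|^2\,d\Pi.$$
Since $|\phi_\sigma|\le Ce^{\eta z}\le Cre^{g(\eta)}$ and $\mathcal A\phi_\sigma=\sigma\phi_\sigma$, we have
$$0\le\mathcal R\le Cr^2,\qquad\langle(\mathcal A+\Lambda)\mathcal Ry,y\rangle=\int(\operatorname{Re}\sigma+\Lambda)|\hat y|^2\,d\Pi\le-B(y)^2.\tag{14}$$
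The next estimate says that $B$ controls $y$, apart from its very high frequencies.

**Lemma 6.** *For all real $y\in L_2$ and $y_1\in H_0^1$,*
$$\|ry\|\le C\|r(y-y_1)\|+Ch\big(\|ry_1'\|+\|ry_1\|\big)+Ch^{-6}e^{\gamma\ell k}B(y).$$

*Proof.* We first show that, for every $\sigma\in\mathbb C$,
$$|\hat y(\sigma)|\le C(k^2+|\sigma|)^2e^{g(\eta(\sigma))+\gamma\ell k}B(y).\tag{15}$$
The function $g\circ\eta$ varies by at most $C$ on a unit disc. For $\operatorname{Re}\sigma\le-k^2$, the mean value inequality therefore gives
$$|\hat y(\sigma)|\le C|\sigma|^2e^{g(\eta(\sigma))}B(y).$$
For $\operatorname{Re}\sigma>-k^2$, apply (4) to $\log|\hat y(\sigma)/(\sigma+2k^2)^2|$, which has the required growth by (3). On the boundary line, $|\sigma+2k^2|=|\sigma|$. By Lemma 4, the Poisson integral of $g\circ\eta$ is
$$(\ell k+1)H_n(\sigma/k^2)\le g(\eta(\sigma))+\gamma\ell k+C.$$
This proves (15).

Next, let $\tilde y=\psi\sqrt a\,y$ and define
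$$f(\zeta)=\tilde y(\zeta)+\int_\zeta^\ell\Theta(z,\zeta)\tilde y(z)\,dz,\qquad0\le\zeta\le\ell.$$
Extend $f$ to an odd function supported in $[-\ell,\ell]$. By (2),
$$\int_{\mathbb R}f(z)e^{\mu z}\,dz=2\mu\hat y(\mu^2).$$
The Volterra map $\tilde y\mapsto f$ and its inverse have bounded kernels supported in $z\ge\zeta$, where $g^*(z)\ge g^*(\zeta)$. Hence
$$C^{-1}\|ry\|\le\|e^{g^*}f\|\le C\|ry\|.$$
Define $f_1$ from $y_1$ in the same way. Since $\Theta(z,0)=0$, we have $f_1(0)=f_1(\ell)=0$. Thus $f_1\in H^1(\mathbb R)$, and
$$\|e^{g^*}f_1'\|\le C(\|ry_1'\|+\|ry_1\|).$$

Fix a smooth probability density $\chi$ supported in $[-1,1]$, and let $\chi_h=h^{-1}\chi(\cdot/h)$. A translation by at most $h$ changes $g^*$ by at most $C$. Therefore
$$\|e^{g^*}(f-\chi_h*f)\|\le C\|e^{g^*}(f-f_1)\|+Ch\|e^{g^*}f_1'\|.\tag{16}$$

Finally, let $\tilde\chi(\mu)=\int\chi(z)e^{\mu z}dz$. For $|z|\le\ell$, Fourier inversion along $\mu=\eta_z+i\omega$ gives
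$$(\chi_h*f)(z)=\frac1\pi\int_{\mathbb R}e^{-\mu z}\mu\,\hat y(\mu^2)\,\tilde\chi(h\mu)\,d\omega.$$
Since $h|\eta_z|\le C$, we have $|\tilde\chi(h\mu)|\le C(1+h|\mu|)^{-7}$. Also $g(\eta_z)-z\eta_z=-g^*(z)$. Inserting (15) yields
$$e^{g^*(z)}|(\chi_h*f)(z)|\le Ch^{-6}e^{\gamma\ell k}B(y),\qquad|z|\le\ell.$$
Together with (16), this proves the lemma. ∎

### C. The Certificates

**Theorem 2.** *For large $\Lambda$, there is a number $\kappa$ with $2\le\kappa\le\Lambda^Ce^{2\gamma\ell\sqrt\Lambda}$ for which the following exist:*

*(a) a polynomial Wirtinger certificate with $\rho\le2\kappa$;*

*(b) a polynomial exact certificate with $\rho\le1-1/(3\kappa)$.*

*Proof.* Let $\mathcal A_0=\partial_xa\partial_x$ with Dirichlet conditions, and let $\mathcal J_\tau=(I-\tau^2\mathcal A_0)^{-1}$ for $\tau>0$. Then $0\le\mathcal J_\tau\le I$. For $\xi\le x$, its Green's function is a product of smooth functions of $x$ and of $\xi$, the second of which vanishes at $0$. By (13),
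$$r^{-1}(\mathcal A+\Lambda)r=\mathcal A_0+b_1\partial_x+c_1,\qquad|b_1|\le Ck^3,\qquad|c_1|\le Ck^6.\tag{17}$$

*Step 1: A smooth Wirtinger certificate.* Let $\beta=k^{56}e^{2\gamma\ell k}$ and
$$\mathcal P_1=r(I+\mathcal J_h)r+\beta\mathcal R.$$
This operator is admissible and has multiplier $r^2$. By (14), $r^2\le\mathcal P_1\le\kappa r^2$ with $\kappa=2+C\beta$. In particular, $\rho(\mathcal P_1)\le\kappa$.

For real $y\in H_0^1$, put $v=ry$, $v_1=\mathcal J_hv$ and
$$\mathcal E=-\langle\mathcal A_0v_1,v\rangle=h^{-2}\|v-v_1\|^2+\int_0^1a(v_1')^2.$$
Apply Lemma 6 with $y_1=v_1/r$. Since $\|v_1\|\le\|v\|$ and $\|ry_1'\|\le\|v_1'\|+Ck^3\|v\|$, we obtain
$$\|v\|\le Ck^{-4}\sqrt{\mathcal E}+Ck^{-1}\|v\|+Ck^{24}e^{\gamma\ell k}B(y).$$
For large $k$, it follows that
$$k^8\|v\|^2\le C\big(\mathcal E+\beta B(y)^2\big).\tag{18}$$

The form $D_{\mathcal P}$ is linear in $\mathcal P$. By (6) and (13), the multiplier $r^2$ contributes at most $Ck^6\|v\|^2$. By (17), the term $r\mathcal J_hr$ contributes
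$$-\mathcal E+\langle b_1v_1'+c_1v_1,v\rangle\le-\tfrac12\mathcal E+Ck^6\|v\|^2.$$
Using (14) and (18), we conclude that, for large $k$,
$$D_{\mathcal P_1}(y)\le-\tfrac12\mathcal E-\beta B(y)^2+Ck^6\|v\|^2\le-\|ry\|^2.\tag{19}$$

*Step 2: Raising the multiplier.* We now fix $k$ and set
$$\mathcal P_2=\mathcal P_1+2\kappa\,r(I-\mathcal J_\tau)r.$$
This operator is admissible, has multiplier $(1+2\kappa)r^2$, and satisfies $r^2\le\mathcal P_2\le3\kappa r^2$. Hence
$$\rho(\mathcal P_2)\le1-\frac1{1+2\kappa}<1-\frac1{3\kappa}.$$
Let $v_2=(I-\mathcal J_\tau)v$. The spectral theorem gives $\int av_2'v'\ge0$ and $\|v_2\|^2\le\frac{\tau^2}{4}\int a(v')^2$. By (17),
$$\mathfrak a_\Lambda(rv_2,y)=-\int_0^1av_2'v'+\langle v_2,c_1v-(b_1v)'\rangle\le C'\tau\|y\|_{H^1}^2,$$
where $C'$ does not depend on $\tau$. On the other hand, (19) gives
$$\mathfrak a_\Lambda(\mathcal P_1y,y)\le-\alpha\|ry'\|^2-\|ry\|^2.$$
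Thus, for small $\tau$, there is $\epsilon_1>0$ such that
$$\mathfrak a_\Lambda(\mathcal P_2y,y)\le-\epsilon_1\|y\|_{H^1}^2\qquad\text{for all real }y\in H_0^1.\tag{20}$$

*Step 3: Polynomial approximation.* For each of $\mathcal P_1$ and $\mathcal P_2$, approximate $M$ and $K_1$ in $C^2$ by polynomials. Subtract from the approximate kernel its value at $\xi=0$, and define $K_2$ by symmetry.

The resulting operators converge in norm, so they are eventually admissible, and their radii $\rho$ converge. By (6), the error in $D_{\mathcal P}(y)$ is $o(1)\|y\|^2$. Hence (19) and (20) persist with half their margins. This proves (a).

For (b), let $\mathcal P$ be the approximation of $\mathcal P_2$. Write $y\in\mathcal H$ as $y_0+y(1)x$ with $y_0\in H_0^1$. The form $\mathfrak a_\Lambda(\mathcal P\cdot,\cdot)$ is bounded on $\mathcal H$. By (20) and Young's inequality,
$$\mathfrak a_\Lambda(\mathcal Py,y)\le C'y(1)^2.$$
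Therefore (7) holds with $R_1=-C'/a(1)$ and $R_2=0$. ∎

## VIII. Convergence and Divergence of the Series

**Theorem 3 (Exact inequality).** *For large $\Lambda$ we have $\rho_E<1$, and*
$$\log\Gamma_*=\gamma\ell\sqrt\Lambda+O(\log\Lambda),\qquad\log\frac1{1-\rho_E}=2\gamma\ell\sqrt\Lambda+O(\log\Lambda).$$
*The first estimate is attained by linear state feedback in a weighted $L_2$ norm.*

*Proof.* Lemma 2 and Theorem 2(b) give
$$\Gamma_*^2\le\frac2{1-\rho_E}\le6\kappa.$$
Theorem 1 gives the matching lower bound on $\Gamma_*$. ∎

Thus the series can be made to converge, but the best certificate needs $\exp(2\gamma\ell\sqrt\Lambda+O(\log\Lambda))$ terms to halve the error. After the Wirtinger relaxation, convergence is lost altogether.

**Theorem 4 (Relaxed inequality).** *For large $\Lambda$,*
$$\log\rho_W=2\gamma\ell\sqrt\Lambda+O(\log\Lambda).$$
*The lower bound holds for every Wirtinger certificate, whether polynomial or not.*

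*Proof.* The upper bound is Theorem 2(a). For the lower bound, let $\mathcal P$ be a Wirtinger certificate and set $k^2=\Lambda-\pi^2\alpha/4-1$. Apply (8) to the real and imaginary parts of $y\in H_0^1$, and use $\epsilon I\le\mathcal P$. This gives
$$-\operatorname{Re}\mathfrak a(\mathcal Py,y)\ge\alpha\|M^{1/2}y'\|^2+(k^2+1)\langle\mathcal Py,y\rangle.$$
For $\operatorname{Re}\sigma>-k^2-1$, the Lax–Milgram theorem therefore provides a unique $y_\sigma\in H_0^1$ such that
$$\sigma\langle\mathcal Py_\sigma,y\rangle-\mathfrak a(\mathcal Py_\sigma,y)=\langle\phi_{\nu^2},y\rangle\qquad\text{for all }y\in H_0^1.$$
The form is affine in $\sigma$, so $y_\sigma$ is holomorphic. The function $W_\sigma=\mathcal Py_\sigma$ belongs to $\mathcal H$ and solves (11).

Since $\operatorname{sh}_\nu$ is increasing, (3) gives $|\int_0^x\phi_{\nu^2}|\le C\operatorname{sh}_\nu$. Take $y=y_\sigma$ and integrate the right side by parts. For $\operatorname{Re}\sigma\ge-k^2$, we obtain
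$$\langle\mathcal Py_\sigma,y_\sigma\rangle+\alpha\|M^{1/2}y_\sigma'\|^2\le C\|M^{-1/2}\operatorname{sh}_\nu\|\,\|M^{1/2}y_\sigma'\|.$$
By (5), $\|\mathcal T^{-1/2}\mathcal P^{1/2}\|^2\le1+\rho$. Young's inequality now gives
$$\|M^{-1/2}W_\sigma\|^2\le(1+\rho)\langle\mathcal Py_\sigma,y_\sigma\rangle\le C(1+\rho)\|M^{-1/2}\operatorname{sh}_\nu\|^2.$$
Lemma 5, with $m=M^{-1/2}$ and $p=2$, yields $\log(1+\rho)\ge2\gamma\ell k-C\log k$. Since $\gamma>0$, the result follows. ∎

**Corollary 1.** *There is $\Lambda_0$, depending only on $a,b,c,\alpha$, with the following property. If $\lambda+\delta\ge\Lambda_0$, then neither the controller conditions of [5, Thm. 6] nor the observer conditions of [5, Thm. 7] can be satisfied for System (1), for any degrees and any $\epsilon>0$. If their bounds $|K_i|<\epsilon$ are dropped, the series diverges at every feasible point.*

*Proof.* The controller operator is a Wirtinger certificate for $\mathcal A$. The formal adjoint is
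$$\mathcal A^\dagger=a\partial_x^2+(2a'-b)\partial_x+(a''-b'+c).$$
Substituting these coefficients in (6) gives the expressions of [5, Def. 1]. Hence the observer operator is a Wirtinger certificate for $\mathcal A^\dagger$.

By Theorem 4, both operators have $\rho>1$ for large $\Lambda$. However, the bounds $|K_i|<\epsilon$ imply $\|\mathcal S\|<\epsilon\le\min M$, and thus $\rho<1$. ∎

*Example 1 (An explicit weight).* Section VII remains valid with $n=0$ if $\gamma$ is replaced by $\gamma_0=\sqrt2-1$. In that case $g^*(z)=-k\sqrt{(\ell+1/k)^2-z^2}$. For the equation $w_t=w_{xx}+\lambda w$, we conclude that the weight
$$m(x)=\exp\Big(k\sqrt{(1+1/k)^2-x^2}\Big),\qquad k=\sqrt{\Lambda+2},$$
satisfies $\log\Gamma(m,2)\le(\sqrt2-1)\sqrt\Lambda+O(\log\Lambda)$.

*Example 2 (The weight matters).* For $m\equiv1$, the function $F$ in Lemma 5 is $\ell k\theta+O(\log(2+k\theta))$. A single application of (12), at $\theta=0$, gives
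$$\log\Gamma(1,p)\ge(\mathbb E\theta_1)\ell\sqrt\Lambda-C\log\Lambda,$$
where
$$\mathbb E\theta_1=\frac2\pi\int_0^{\pi/2}\frac{\sin(t/2)}{\sqrt{\cos t}}\,dt=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)>0.79.$$
The best weight therefore reduces the exponent by a factor greater than $2.8$.

## IX. Conclusion

We have determined how close a Lyapunov operator for boundary control of System (1) can be to a multiplier when the reaction parameter plus the decay rate is large. One constant governs the least weighted overshoot, the best convergence of the inversion series under the exact inequality, and its slowest divergence under the Wirtinger relaxation.

We have not computed the threshold $\Lambda_0$, so we draw no conclusion about the numerical examples of [5]. We also do not know a closed form for $\gamma$, or the polynomial degree needed to approach it.

## Appendix

*Proof of Lemma 1.* It suffices to estimate $\varphi_\sigma$. From (2), $|\varphi_\sigma|\le Ce^{\eta z}/|\mu|$. Variation of constants then gives
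$$|\varphi_\sigma(z)-\operatorname{sh}_\mu(z)|=\Big|\int_0^z\operatorname{sh}_\mu(z-\zeta)q(\zeta)\varphi_\sigma(\zeta)\,d\zeta\Big|\le\frac{Cze^{\eta z}}{|\mu|^2}.$$
On the other hand,
$$|\sinh\mu z|\ge\sinh\eta z\ge C^{-1}\min(1,\eta)\,ze^{\eta z}.$$
If $\min(1,\eta)|\mu|\ge C_1$ and $C_1$ is large, it follows that $|\varphi_\sigma|\ge\sinh(\eta z)/(2|\mu|)$. This is (a).

For (b), note that $|\operatorname{Im}\mu|\ge k$ and $|\omega|=2\eta|\operatorname{Im}\mu|$. If $|\omega|\ge2C_1$, then (a) applies. The claim follows because $\eta/|\mu|\ge|\omega|/(2|\sigma|)$.

If $|\omega|<2C_1$, then $\eta\le1$. Thus $\operatorname{sh}_\eta\le Cz$, $|\partial_z\varphi_\sigma|\le C$ and $|\partial_z^2\varphi_\sigma|\le C|\sigma|z$. Taylor's formula gives $|\varphi_\sigma(z)|\ge z/2$ for $z\le z_0=C^{-1}|\sigma|^{-1/2}$. For $z\ge z_0$, the identity
$$\operatorname{Im}\big(\overline{\varphi_\sigma}\,\partial_z\varphi_\sigma\big)(z)=\omega\int_0^z|\varphi_\sigma|^2$$
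gives $C|\varphi_\sigma(z)|\ge|\omega|z_0^3/12$. This proves (b). ∎

*Proof of the numerical bounds in Lemma 3.* Let
$$L(\theta)=\log\big|\tfrac54+\sqrt{1+\theta^2}+i\theta\big|.$$
By (9) and equality in (4), $\mathcal GL(\theta)=\log(\tfrac54+\sqrt{2+\theta^2})$. The logarithmic moments of the chain are bounded, so
$$\frac1n\sum_{j<n}\mathbb E(L-\mathcal GL)(\theta_j)=\frac{L(0)-\mathbb EL(\theta_n)}n\longrightarrow0.$$
Since $\mathbb E\Delta(\theta_j)\to\gamma$, the number $\gamma$ lies between the infimum and the supremum of
$$Y=\Delta+\tfrac45(L-\mathcal GL).$$

Use $t=\Delta(\theta)\in(0,\sqrt2-1]$ as the variable. Then $\sqrt{1+\theta^2}=(1-t^2)/(2t)$ and $\sqrt{2+\theta^2}=(1+t^2)/(2t)$. Hence
$$Y(t)=t+\frac25\log\frac{2p_1(t)}{p_2(t)^2},$$
where
$$p_1=1+\tfrac52t-\tfrac78t^2-\tfrac52t^3+t^4,\qquad p_2=1+\tfrac52t+t^2.$$
Differentiation gives
$$Y'(t)=\frac{t\,(16+30t-191t^2-250t^3+80t^5)}{80\,p_1p_2}.$$
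The bracket divided by $t^2$ is decreasing on $(0,1)$. It is positive at $0.30$ and negative at $0.31$. Thus $Y$ first increases and then decreases, and its maximum lies in $[0.30,0.31]$.

The endpoint values are
$$Y(0)=\tfrac25\log2>0.2772,\qquad Y(\sqrt2-1)=\sqrt2-1+\tfrac45\log\frac9{5+4\sqrt2}>0.279.$$
Finally,
$$Y(0.3)=0.3+\tfrac25\log\frac{3.2237}{3.3856}<0.28041,$$
and $Y'<0.006$ on $[0.30,0.31]$. Therefore $0.2772<\gamma<0.2805$. ∎
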